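# Determinizing a Local Task by Redrawing the Global Task Automaton: Decidable for One Agent, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative tasking framework of Karimadini and Lin, an agent obtains its local task by contracting the transitions of the global task automaton that it does not observe. The result may be nondeterministic, and this depends on which automaton represents the task. This paper asks whether the nondeterminism can be removed, without changing any event set, by choosing another finite deterministic automaton with the same language. For one designated agent the question is shown to be decidable. This holds both when the local task must be deterministic and when it need only be bisimilar to a deterministic automaton. The proof gives a computable size bound for finite networks in which several reachability requirements share the same wires. No estimate of the running time is claimed. For two designated agents, in the presence of an event that neither observes, both versions are undecidable.

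## I. INTRODUCTION

Top-down design of a multi-agent system starts from a specification for the team and derives one for each member. Karimadini and Lin [1], [2] model the team task by a deterministic automaton and obtain the local tasks by the projection of Morin [3], which merges the two ends of every unobserved transition. They propose four conditions, DC1–DC4, for the local tasks to recompose to the global one. The last requires each local task to be bisimilar to a deterministic automaton, so that an agent never has to guess a branch it cannot observe.

Existing ways of obtaining deterministic local tasks alter the setting. More events are shared in [1], [4]. The projection is coarsened in [5], and events are renamed by occurrence in [6].

There is a further option. DC1–DC3 depend only on the language of the task, whereas DC4 depends on how the automaton is drawn. Could a designer remove the nondeterminism just by redrawing it? The minimal automaton, the tree unfolding and the subset construction can each fail when another drawing succeeds, so the search has no evident end.

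We prove that the search can be bounded effectively for one agent (Theorem 1), and cannot be for two (Theorem 2). The difficulty in Theorem 1 is that one local state stands for several global states, each of which must actually be reached. These requirements compete for the same deterministic transitions and may depend on one another.

The closest decidability results we know concern finite models of description logics. Kotek, Šimkus, Veith and Zuleger [7] handle reachability assertions, provided that assertions using a common role concern disjoint sets of elements. Jung, Lutz and Zeume [8] allow regular role expressions under restrictions on the starred ones. Lemma 3 below permits arbitrary overlap, as long as all paths follow the direction of the transitions. Its proof adapts Sims' method for permutation groups [9] and the auxiliary wires familiar from reversible circuits. Theorem 2 shows the two sides of a rewriting step to two observers, a device also used by Yin [10].

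Section II states the problem, Section III presents the results, and Section IV concludes. The lemmas are proved in the appendices.

## II. PROBLEM FORMULATION

**Definition 1 (Automaton).** An automaton $A=(Q,q_0,E,\delta)$ has finitely many states, all reachable from $q_0$, and transitions $\delta\subseteq Q\times E\times Q$. The language $L(q)$ consists of the strings executable from $q$, and $L(A)=L(q_0)$. If $A$ is deterministic, $A(w)$ is the state reached by $w$.

We write $\overline K$ for prefix closure and $u^{-1}K=\{v:uv\in K\}$.

**Definition 2 (Natural projection [1], [3]).** Let $E_i\subseteq E$ be the event set of agent $i$. The other events are *hidden* from it, and $p_i$ erases them from strings. Let $\sim_i$ be the least equivalence relating the two ends of every hidden transition. The automaton $P_i(A)$ has the $\sim_i$-classes as states, starts in the class of $q_0$, and inherits the transitions labelled in $E_i$.

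The class of $A(w)$ is reached by $p_i(w)$ in $P_i(A)$.

**Definition 3 (Determinacy).** An automaton $B$ is *determinate* if any two successors of one state under one event have the same language.

Condition DC4 for agent $i$ says that $P_i(A)$ is determinate. By induction on $u$, a determinate $B$ satisfies
$$L(x)=u^{-1}L(B)\quad\text{for every state }x\text{ reached by }u. \tag{1}$$
Thus determinacy is the same as being bisimilar to a deterministic automaton.

**Definition 4 (Presentation).** A *presentation* of a deterministic task automaton $A_S$ is a deterministic automaton $A$ with $L(A)=L(A_S)$.

**Example 1.** Let $E_1=\{a,b\}$, with $h,h'$ hidden.

1. For $\overline{\{h,ah,aab\}}$, the projection of the minimal automaton is not determinate. Its initial class has an $a$-loop and an $a$-transition to a class enabling only $b$. The tree presentation projects to the path $aab$.
2. For $\overline{\{aa,ha\}}$, no presentation works. The terminal state reached by $ha$ meets no hidden transition, so it forms a class alone, contrary to (1).
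3. For $L=\overline{\{aa,ha,bb,bh,bh'a\}}$, the tree fails in the same way, while the minimal automaton projects to a single state. In every solution the state after $ha$ shares a class with the state after $b$. Hence the local task admits $ab\notin p_1(L)$, and no construction that preserves the projected language succeeds.

**Problem 1.** Given $A_S$ and the event sets of some designated agents, is there a presentation whose projections for these agents are all deterministic, or all determinate?

## III. DETERMINIZATION OF LOCAL TASKS

**Theorem 1.** *Given a deterministic automaton $A_S$ and one event set $E_1\subseteq E$, it is decidable whether some presentation $A$ has $P_1(A)$ deterministic. It is also decidable whether some presentation has $P_1(A)$ determinate. In either case one can be computed when it exists.*

*Proof.* Assume that $A_S$ is minimal, with state set $Q$. Three lemmas are needed. The first replaces the unknown presentation by an automaton over $E_1$.

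A *monitor* is a finite deterministic automaton $D$ over $E_1$ with all transitions defined. It may have unreachable states. The *fibre* of its state $x$ is
$$R_D(x)=\{A_S(w): w\in L(A_S),\ D(p_1(w))=x\}.$$
The *components* of $R\subseteq Q$ are those of the undirected graph of hidden transitions with both ends in $R$. A component *enables* an event if one of its states does. Call $R$ *connected* if it has at most one component, and *uniform* if all its components enable the same events of $E_1$.

**Lemma 1.** *A presentation with deterministic projection exists if and only if some monitor has only connected fibres. A presentation with determinate projection exists if and only if some monitor has only uniform fibres.*

The second lemma expresses reachability within fibres as the absence of loops in a network. Fix finitely many *wire types*, each with a finite set of *strands*. A *module* has finitely many typed input and output ports. It also has a partial *parent map* from the strands of its output ports to those of its input ports.

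A *network* consists of finitely many copies of modules, called *nodes*, and a type-preserving bijection from their output ports to their input ports. Each matched pair is a *wire*, which may join a node to itself. The parent maps combine into one partial map on the strands of all wires. A cycle of this map is a *loop*.

An *instance* is a finite set of modules, one of which is the *root*. A *solution* is a loop-free network containing the root exactly once.

**Lemma 2.** *Given $\mathcal F\subseteq 2^Q$, one can compute finitely many instances such that a monitor with all fibres in $\mathcal F$ exists if and only if one of the instances has a solution. The monitor can be computed from the solution.*

**Lemma 3.** *From an instance one can compute $N$ such that, if a solution exists, there is one with fewer than $N$ nodes.*

Take $\mathcal F$ to be the connected sets or the uniform sets. For each instance from Lemma 2, inspect all networks below the bound of Lemma 3. A solution gives a monitor, and the proof of Lemma 1 turns it into a presentation. ∎

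**Remark 1 (Idea of the size bound).** A strand with many descendants is called heavy. In a large solution, most nodes merely permute the heavy strands. We delete many such nodes and reconnect most of the resulting free ends. The error accumulated on the heavy strands is a permutation on few wires, and a circuit smaller than the deleted part corrects it. The nodes are chosen far enough apart that the other strands can be kept from forming loops.

**Corollary 1.** *For two agents with $E_1\subseteq E_2=E$, it is decidable whether the task has a presentation satisfying DC1–DC4 of [1]. Every such presentation $A$ is bisimilar to $P_1(A)\parallel P_2(A)$.*

*Proof.* Since $P_2$ is the identity, DC1–DC3 and DC4 for agent 2 always hold, so Theorem 1 applies. By (1), each state of $P_1(A)\parallel A$ reached by $w$ enables exactly the events enabled at $A(w)$. ∎

**Remark 2 (Scope).** If no agent sees every event, deterministic local tasks need not recompose correctly, even under DC1–DC3. For $E_i=\{a,e_i\}$, the minimal automaton of $\overline{\{e_2,ae_1,aa\}}$ satisfies DC1–DC4, yet the composition of its projections admits $e_2a$. Our proofs therefore do not use the characterization stated in [1].

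Theorem 1 does not extend to a second designated agent.

**Theorem 2.** *Both versions of Problem 1 are undecidable for two designated agents. This holds for tasks with exactly one event outside $E_1\cup E_2$.*

*Proof.* Consider a finite alphabet $X$, finitely many relations $l=r$ over $X$, and distinct words $u,v$. It is undecidable whether some homomorphism $\varphi$ from $X^*$ to a finite monoid respects the relations and has $\varphi(u)\ne\varphi(v)$ [11].

Let $\bar X$ be a copy of $X$. Put $E_1=\bar X\cup\{\#,z\}$ and $E_2=X\cup\{\#,z\}$, and let $h$ be hidden from both agents. Let $\langle y\rangle$ result from $y$ by replacing each letter $s$ with $\bar s s$. Define
$$T=\langle X^*\rangle\cup\bigcup_{l=r}\langle X^*\rangle\,\bar l\,r\,\langle X^*\rangle ,$$
$$L=(X\cup\bar X\cup\{h\})^*\ \cup\ T\#^*\ \cup\ \{\langle u\rangle,\langle v\rangle\}\#h\#^*\ \cup\ \{\langle u\rangle\#z\}\ \cup\ \langle v\rangle\#z^* .$$
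Here $\bar l$ is the copy of $l$ over $\bar X$. The language $L$ is regular and prefix-closed. Let $A_S$ be its minimal automaton.

Suppose that both projections of a presentation $A$ are determinate. Call a state *late* if it is reached after a $\#$, and *early* otherwise. The early states are exactly those enabling letters of $X$. The only hidden transitions meeting late states are labelled $h$, so the two projections coincide on the late states. By (1),
$$(p_1(w)\#)^{-1}L(P_1(A))=(p_2(w)\#)^{-1}L(P_2(A))\qquad(w\in T).$$
Apply this to $w=\langle yly'\rangle$ and to $w=\langle y\rangle\bar l r\langle y'\rangle$. It follows that membership in the regular language
$$\Lambda=\{y\in X^*:y\#zz\in L(P_2(A))\}$$
is invariant under the relations. Clearly $v\in\Lambda$. The state after $\langle u\rangle\#z$ is terminal and meets no hidden transition, so (1) gives $u\notin\Lambda$. The syntactic homomorphism of $\Lambda$ is the required $\varphi$.

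Conversely, suppose that $\varphi$ exists. Take as early states the reachable triples $(q,\mu_1,\mu_2)$, where $q$ is an early state of $A_S$ and $\mu_i$ is the $\varphi$-value of the letters seen by agent $i$, ignoring bars. Add late states $g_u,g_v,f_u,f_v$. For $y\in\{u,v\}$, both $h$ and $\#$ lead from $g_y$ to $f_y$, and $f_y$ has a $\#$-loop. The event $z$ leads from $g_u$ to a new terminal state, and from $g_v$ to a new state with a $z$-loop.

At an early state enabling $\#$ we have $\mu_1=\mu_2$. Let $\#$ lead to $g_u$ after $\langle u\rangle$ and to $g_v$ after $\langle v\rangle$; the coordinate $q$ recognizes these two cases. In the remaining cases it leads to $f_u$ if $\mu_1=\varphi(u)$, and to $f_v$ otherwise. This is a presentation of $L$.

From every early state, $h$ leads to $(j,\mu_1,\mu_2)$, where $j=A_S(h)$. That state is reached from the reachable state $(j,\mu_1,1)$ by letters of $X$. Hence the early $\sim_1$-classes are given by the values of $\mu_1$, and symmetrically for agent 2. From the class $\mu$, the event $\#$ leads only to $\{g_u,f_u\}$ if $\mu=\varphi(u)$, and only to $\{g_v,f_v\}$ otherwise. Both projections are therefore deterministic. ∎

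## IV. CONCLUSION

It can be decided whether redrawing a global task makes one agent's local task deterministic or determinate. For two designated agents, with an event hidden from both, it cannot. Lemmas 2 and 3 apply to any condition on fibres, so they also cover other requirements on a single local task. The bound in Lemma 3 is found by a terminating search, and the complexity of the one-agent problem remains open. So does the case of several designated agents with nested event sets.

## APPENDIX A: DEFINITIONS

Fix an instance. A *marked type* is a wire type in which some strands are declared *heavy* and the others *light*. A *marked module* is a module whose ports carry marked types. It is *regular* if it is not the root and its parent map restricts to a bijection from its heavy output strands onto its heavy input strands.

A multiset of marked modules is *balanced* if it has equally many input and output ports of each marked type. The nonnegative integer solutions of a homogeneous linear system are generated by a computable finite set [12]. So there is a computable $H$ such that every balanced multiset is a sum of balanced multisets of size at most $H$.

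A set $\mathcal G$ of regular marked modules is *recurrent* if each member belongs to a balanced multiset over $\mathcal G$. Fix such a set, and consider only the marked types occurring in it.

In an *open network*, wires may have one or both ends unattached. These ends are its inputs and outputs. If its nodes come from $\mathcal G$, following heavy strands from parent to child gives a bijection from heavy input strands to heavy output strands, called the *transfer map*. A *circuit* is an open network over $\mathcal G$ with no directed cycle of wires.

For finite families of wires $I,O$, a *map* $f:I\to O$ means a bijection between their heavy strands. It is *admissible* if $f\oplus\mathrm{id}_Y$ is the transfer map of a circuit, for some family $Y$ of auxiliary wires. Its *cost* is the least possible number of nodes plus $|Y|$. We use three facts.

**(F1)** Admissible maps are closed under composition and $\oplus$, and costs are subadditive. Renaming wires is free. Identity wires can be cancelled at a cost of one each.

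**(F2)** Inverses of admissible maps are admissible. It suffices to invert the transfer map $\tau$ of one module. Complete the module to a balanced multiset, with transfer maps $\tau,\tau_2,\dots,\tau_r$. After identifying outputs with inputs, their sum is a permutation, so its inverse is one of its powers. Composing that inverse with $\mathrm{id}\oplus\tau_2\oplus\dots\oplus\tau_r$ gives $\tau^{-1}\oplus\mathrm{id}$.

**(F3)** Let $f:I\to O$ be admissible, $W$ a wire of $I$, and $W'$ a fresh copy of $W$. The involution of $O+W'$ that exchanges $f(w)$ with $w'$, for every heavy strand $w$ of $W$, is admissible. Indeed, it is the conjugate of the wire exchange $(W\,W')$ by $f\oplus\mathrm{id}$.

## APPENDIX B: PROOF FOR LEMMA 1

**Sufficiency.** Given $D$, let $A$ be the reachable part of $A_S\parallel D$. This is a presentation, and its states are the pairs $(q,x)$ with $q\in R_D(x)$. Its $\sim_1$-classes correspond to the components of the fibres, and transitions between classes follow $D$.

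If the fibres are connected, there is at most one class over each $x$, so $P_1(A)$ is deterministic. If they are uniform, induction on string length shows that classes over the same $x$ have the same language. Then $P_1(A)$ is determinate.

**Necessity.** Since $A_S$ is minimal, $A(w)\mapsto A_S(w)$ is well defined for every presentation $A$. The image of a class is connected and enables the same events of $E_1$ as the class.

If $P_1(A)$ is deterministic, complete it with a sink to obtain $D$. Each nonempty fibre is the image of one class.

If $P_1(A)$ is determinate, let the states of $D$ be the languages $K=u^{-1}L(P_1(A))$. By (1), $R_D(K)$ is the union of the images of the classes with language $K$. Each of its components therefore enables exactly the events $e\in E_1$ with $e\in K$. ∎

## APPENDIX C: PROOF FOR LEMMA 2

Write $q\Rightarrow_e q'$ if $q'$ is reached from $q$ by $e\in E_1$ followed by a hidden string. Let $Re$ be the image of $R$ under $\Rightarrow_e$, and let $Q_0$ be the set of states reached from $q_0$ by hidden strings. The fibres of $D$ form the least family satisfying
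$$Q_0\subseteq R(x_0),\qquad R(x)e\subseteq R(xe). \tag{2}$$

Choose $\mathcal F'\subseteq\mathcal F$ such that, for all $R\in\mathcal F'$ and $e\in E_1$, some member of $\mathcal F'$ contains $Re$. The wire types are the triples $(R',e,R)$ with $R',R\in\mathcal F'$ and $R'e\subseteq R$. The strands of this type are the elements of $R'$.

A *state module* with label $R\in\mathcal F'$ has:

- at most one output port of a type $(R,e,\cdot)$ for each $e$;
- at most $|Q|$ input ports, of types $(\cdot,\cdot,R)$;
- for each $q\in R$ a *reason*, namely a strand $q'$ of an input port of type $(R',e,R)$ with $q'\Rightarrow_e q$.

On every output port, the parent of strand $q$ is the reason of $q$. An *initial module* is defined in the same way, except that $Q_0\subseteq R$ and the elements of $Q_0$ have no reasons.

Form a root by placing side by side one initial module and one state module for each other label in $\mathcal F'$. The instance consists of this root and all state modules. There are finitely many choices of $\mathcal F'$ and of the root.

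Given a monitor, let $\mathcal F'$ be its set of fibres. For each $q\in R_D(x)$, unless $x=x_0$ and $q\in Q_0$, take as reason the last step of a shortest derivation from (2). Keep as wires the transitions used by reasons. Derivation length decreases along parents, so there is no loop. Grouping $x_0$ with one state of each other label gives a solution.

Conversely, take a solution and regard its initial and state modules as states and its wires as transitions. Send each missing $e$-transition from a label $R$ to a constituent of the root whose label contains $Re$. The labels satisfy (2), so they contain the fibres.

As there is no loop, following parents from any strand ends at an element of $Q_0$ at the initial state. By induction, every strand leaving $x$ belongs to $R_D(x)$. Each element of a label is initial or has such a strand as its reason, so it belongs to the fibre. The labels are thus exactly the fibres. ∎

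## APPENDIX D: PROOF FOR LEMMA 3

Three auxiliary lemmas come first. In the first two, $\mathcal G$ is a fixed recurrent set.

For a map $f:I+W\to O+W$, with $W$ a single wire, let $\operatorname{tr}f:I\to O$ result from feeding the output $W$ back into the input $W$.

**Lemma 4 (Feedback).** *If $f$ is admissible and has no cycle inside $W$, then $\operatorname{tr}f$ is admissible. Consequently, every open network over $\mathcal G$ without heavy loops has an admissible transfer map.*

*Proof.* The heavy strands of $W$ split into maximal runs $w_1\mapsto\dots\mapsto w_l\mapsto y$ under $f$, with $y$ in $O$. The permutation
$$\gamma=f\circ(\operatorname{tr}f\oplus\mathrm{id}_W)^{-1}$$
is the product of the cycles $(w_1\,\dots\,w_l\,y)$. It suffices to show that $\gamma$ is admissible.

Put $W^1=W$ and add fresh copies $W^2,W^3,W^4$. Let $\sigma$ exchange $f(w)$ with $w^2$ for all $w$. Let $\Gamma$ be the group generated by $\sigma$ and the permutations of the four wires. Its elements are admissible by (F3).

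Each run gives a $\Gamma$-invariant set $\Delta=\{y\}\cup\{w_j^i\}$ of size $4l+1$. The action on $\Delta$ depends only on $l$, and all points outside these sets are fixed. On $\Delta$,
$$\sigma=(w_2^1\,w_1^2)\cdots(w_l^1\,w_{l-1}^2)(y\,w_l^2).$$

Let $\sigma'$ be the conjugate of $\sigma$ by $(W^1W^3)(W^2W^4)$. On $\Delta$ their supports meet only in $y$, so $(\sigma\sigma')^2$ is a 3-cycle on $\{y,w_l^2,w_l^4\}$. Its conjugates by wire permutations generate the alternating group on $\{y,w_l^1,\dots,w_l^4\}$.

Suppose the induced group contains the alternating group on $y$ and the points with lower index above $j$. Conjugating a 3-cycle on $\{w_{j+1}^1,w_l^3,w_l^4\}$ by $\sigma$ gives one on $\{w_j^2,w_l^3,w_l^4\}$. Wire permutations then bring in every $w_j^i$. By downward induction, the induced group contains $\mathrm{Alt}(\Delta)$.

The derived group of $\Gamma$ is therefore a subdirect product of the groups $\mathrm{Alt}(4l+1)$, one for each occurring length. These are simple and pairwise nonisomorphic, so by the Jordan–Hölder theorem it is their full product.

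The permutation $\gamma\cdot(W^1W^2)$ is even on each $\Delta$ and acts alike on runs of equal length. It thus lies in $\Gamma$, and so does $\gamma$.

For the last assertion, place the nodes side by side and connect one wire at a time. ∎

**Lemma 5 (Linear cost).** *One can compute $C$ such that every admissible map between two families of $m$ wires, with equal numbers of each type, has cost at most $C(m+1)$.*

*Proof.* A *row* consists of one wire of each type. Let $U$ be its set of heavy strands, and take countably many rows. A permutation *lives on* a set of rows if it fixes all strands elsewhere. Let $G$ be the group of admissible permutations living on finitely many rows. After renaming wires and adding identity wires, the given map is an element of $G$ living on $m$ rows.

*Generators.* The group $G$ is generated by the following maps:

1. transpositions of rows, and of wires of equal type;
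2. the involutions $\tau\oplus\tau^{-1}$ exchanging the inputs and outputs of a module;
3. the transfer maps of balanced multisets of at most $H$ modules placed side by side, with outputs identified with inputs.

To see this, take a circuit for $f\oplus\mathrm{id}_Y$, whose nodes have transfer maps $\tau_1,\dots,\tau_r$. These nodes form a balanced multiset. Replace each by its involution, using fresh wires for its outputs. Up to a wire permutation, the result is $f\oplus\mathrm{id}_Y\oplus(\bigoplus_j\tau_j)^{-1}$. Maps of the third kind cancel the last summand.

*Saturation.* Choose $\ell\ge|U|+2$ so that each generator lives on $\ell$ rows. Let $S$ initially contain the generators in all positions. Close it under renumbering rows and under the following rule:

> If an element living on $\ell$ rows lies in the group generated by members of $S$ that all live on one set of $3\ell$ rows, add it to $S$.

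Up to renumbering, only finitely many permutations live on $\ell$ rows. So $S$ is computable, together with a circuit for each member.

*Sifting.* Let $\iota$ be the restriction of some $g\in G$ to a row $r$. For a row $r'$ disjoint from the image of $\iota$, let $(\iota\ r')$ exchange that image with $r'$, strand by strand.

Then $(\iota\ r')\in S$, by induction on the length of $g$ as a product of members of $S$. Initially it is a row transposition. For $s\in S$ and a fresh row $r'$, we have $(s\iota\ r')=s(\iota\ r')s^{-1}$, to which the rule applies. Renumbering gives the other choices of $r'$.

Write $[m]=\{1,\dots,m\}$. Suppose $g$ lives on $[m]$ with $m>\ell$, and take $r=m$. We can choose $r'\ne r$ in $[m]$. Then $u_\iota=(\iota\ r')(r\ r')$ lives on at most $\ell$ rows of $[m]$, counting row $m$. It belongs to $S$ and agrees with $g$ on row $m$. So $u_\iota^{-1}g$ lives on $[m-1]$. Repeating this writes $g$ as a product of $m-\ell$ members of $S$ and a *residue* living on $[\ell]$.

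*The residue.* Let $G_m$ be generated by the members of $S$ living on $[m]$. We claim that, for $m>\ell$, every element of $G_m$ that fixes row $m$ pointwise lies in $G_{m-1}$.

For $m\le3\ell$, sift the element within $[m-1]$. The rule puts its residue in $S$. For $m>3\ell$, Schreier's lemma [9] says that this stabilizer is generated by the elements $u_{s\iota}^{-1}s\,u_\iota$, where $s\in S$ lives on $[m]$ and $\iota$ ranges over the restrictions of elements of $G_m$ to row $m$. The three factors live on a set of $3\ell$ rows containing $m$. Renumbering reduces the claim to the case $m=3\ell$.

Since $G=\bigcup_mG_m$, every residue lies in $G_\ell$, which is contained in $S$. An element living on $m$ rows is thus a product of at most $m+1$ members of $S$. The bound follows from (F1). ∎

For the next lemma, consider $n$ copies of modules whose strands carry positive integer *weights*. Given $s\le\theta$, mark the strands of weight above $\theta$ as heavy. Call a copy *small* if all its light strands have weight at most $s$.

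**Lemma 6 (Thresholds).** *Given a computable integer function $\Phi(s)\ge s$, one can compute $N$ with the following property. For every $n\ge1$ and every such collection, there are $s,\theta$ with $\Phi(s)\le\theta\le N$ such that each marked module is either*

- *rare: it has fewer than $n/\Phi(s)$ copies; or*
- *frequent: it has more than $n/s$ small copies.*

*Proof.* Allow the weight $\infty$, and replace relative frequencies by a probability measure on the resulting compact space of weighted modules. These measures form a weakly compact space. For fixed $s,\theta$, the requirement is open, since it consists of strict inequalities on the measures of clopen sets.

Every measure satisfies it for some pair. For a module $\tau$ and a set $J$ of its strands, let $\mu_{\tau,J}$ be the mass of the weightings of $\tau$ that are infinite exactly on $J$. Choose $s$ so that, whenever $\mu_{\tau,J}>0$, the part with all other weights at most $s$ has mass above $1/s$. These marked modules are frequent for every $\theta\ge s$. As $\theta\to\infty$, the mass with heavy set $J$ tends to $\mu_{\tau,J}$, so all the others eventually become rare.

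By compactness, some $N$ works for all measures. Whether a given $N$ works depends only on the weights truncated at $N+1$, and is a sentence of linear real arithmetic. Test $N=1,2,\dots$ in turn. ∎

We now prove Lemma 3.

**Step 1: Constants.** Let $d\ge1$ bound the number of ports and the total number of strands of any module. Let $K$ bound the numbers of marked modules and of marked types. Let $C\ge1$ satisfy Lemma 5 for all recurrent sets. For $m\ge1$ put
$$z=C\bigl(K(m+d)+1\bigr),\qquad k=d(z+H)+m+2d .$$
Compute an integer $c$ such that $z+H+K(dk+m+d)\le cm$ for all $m\ge1$. Obtain $N$ from Lemma 6 with
$$\Phi(s)=6cd^2HK\,s^{d+2}.$$
We show that any solution with $n\ge N$ nodes can be made smaller.

**Step 2: Marking.** The strands of the solution form a forest. Let the weight of a strand be its number of descendants, including itself, and take $s,\theta$ from Lemma 6. The parent of a heavy strand is heavy. Hence, in any network assembled from these marked modules along matching marked types, each loop is entirely heavy or entirely light.

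Let $\mathcal G$ be the set of frequent marked modules, and call all other nodes *exceptional*. There are fewer than $Kn/\Phi(s)$ exceptional nodes, so $\mathcal G$ is nonempty. The root is exceptional because $n\ge s$.

The leaves of the heavy subforest have disjoint sets of descendants, so there are at most $dn/\theta$ of them. The same bound holds for its roots and for its branching strands. Thus at most $3dn/\theta\le n/s$ nodes fail to be bijective on heavy strands, and every frequent module is regular.

Split all nodes into balanced groups of size at most $H$. The groups containing an exceptional node cover fewer than $HKn/\Phi(s)\le n/s$ nodes. Each frequent module therefore occurs in a group without exceptional nodes, so $\mathcal G$ is recurrent.

Let $m$ be $d$ times the number of exceptional nodes, and define $z,k$ as in Step 1. Then
$$cm<\frac{n}{6d\,s^{d+2}}. \tag{3}$$

**Step 3: Choosing where to cut.** Two small nodes *conflict* if a wire joins them, or if a light strand at one is an ancestor of a strand at the other. A light strand at a small node has at most $s$ descendants, and at most $s$ ancestors of weight at most $s$. So a small node and those in conflict with it number at most $6ds$.

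Each frequent module has more than $n/s^{d+1}$ small copies with identical light weights. By (3), we can greedily choose from these copies up to $cm$ pairwise nonconflicting nodes, with any prescribed frequent modules. Call the chosen nodes *sites*, and use them as follows.

- Delete a balanced set $Z$ of sites with $z<|Z|\le z+H$, leaving their wires with free ends.
- For each type $t$ occurring in $\mathcal G$, fix a frequent module with a port of type $t$. Cut the wire at this port at $dk+m+d$ further sites.

Each site is used once. A cut wire $x$ leaves a free output $\alpha(x)$ on its upstream half and a free input $\beta(x)$ on its downstream half. Cut wires of one type have the same light weights.

Let $\mathsf A$ and $\mathsf B$ be the sets of free outputs and free inputs. They have equal numbers of each type.

**Step 4: An invariant for heavy strands.** Consider the open network formed by the remaining nonexceptional nodes and all wires whose types occur in $\mathcal G$. Its transfer map is
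$$F:\mathsf P+\mathsf B\to\mathsf P'+\mathsf A,$$
where $\mathsf P,\mathsf P'$ are the ends at exceptional nodes. In the original solution, the heavy paths define a bijection $\pi:\mathsf P\to\mathsf P'$. We maintain the following invariant:

> There is an admissible map $g:\mathsf A\to\mathsf B$ such that closing the free ends through $g$ gives the transfer map $\pi$ and no heavy loop.

Initially, $g$ consists of the deleted nodes and the identity on the cut wires. While the invariant holds, $F$ is admissible by Lemma 4.

Call $\alpha\in\mathsf A$ *usable* if $F^{-1}$ sends all its heavy strands into $\mathsf B$. At most $m$ outputs are unusable. Joining $\alpha$ to an input $\beta\in\mathsf B$ of the same type is *legal* if $\alpha$ is usable and no heavy strand runs from $\beta$ to $\alpha$. The latter requirement excludes at most $d$ partners for any given end.

A legal join does not alter the paths starting in $\mathsf P$, so usability is unchanged. It also preserves the invariant, as follows.

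Let $\alpha_j,\beta_j$ be corresponding heavy strands, and put $y_j=F^{-1}(\alpha_j)$. The $y_j$ lie in $\mathsf B$ but outside $\beta$. Let $\chi$ be the involution of $\mathsf B$ exchanging each $y_j$ with $\beta_j$. It is admissible: apply (F3) to $F^{-1}$, conjugate by the exchange of $\beta$ with the fresh wire, and cancel identity wires.

Define $g'$ from $\chi g$ by feeding the output $\beta$ back into the input $\alpha$. A cycle in this feedback would have been a heavy loop before the join, so $g'$ is admissible by Lemma 4.

Joining $\alpha$ to $\beta$ and replacing $g$ by $g'$ removes each segment from $y_j$ to $\alpha_j$ from its path and reinserts it just before $\beta_j$. All paths keep their endpoints, and every heavy strand still lies on a path. The invariant holds with $g'$.

**Step 5: Eliminating light paths.** A *light path* leads from a free input to a free output along light strands, from parent to child. It may pass through exceptional nodes. Since the sites do not conflict, initially both ends of any light path belong to the same site.

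For each type, build $k$ *chains*. A chain consists of $d$ cut wires $x_1,\dots,x_d$ with usable outputs, with $\alpha(x_j)$ legally joined to $\beta(x_{j+1})$. At each choice more than $m+d$ unused cut wires remain, so this is possible.

The passage of a light path from $\beta(x_j)$ to $\alpha(x_j)$ strictly decreases the original weight, and the joins preserve it. A wire has at most $d$ strands, so no path makes all $d$ passages. Consequently no light path starts at the *head* $\beta(x_1)$, and none ends at the *tail* $\alpha(x_d)$. No light loop arises, because light strands can only move forward along a chain.

For each type, at most $d|Z|+m+d\le k-d$ free inputs are not heads. Join each of them legally to a tail. At every step more than $d$ tails are available, and all are usable. Since no light path ends at a tail, these joins create neither light loops nor new light paths.

Exactly $k$ free inputs of each type remain, and they are all heads. There are now no light paths at all. Further joins cannot create a light path or a light loop.

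**Step 6: Closing the network.** Continue making legal joins until $m+d$ free inputs and outputs of each type remain. While there are more, some output is usable and has a legal partner. This step makes $k-m-d\ge z$ joins of each type.

The current map $g$ acts on at most $K(m+d)$ wires. By Lemma 5, it is realized by a circuit with at most $z$ nodes and at most $z$ auxiliary wires. Obtain the auxiliary wires by reopening joins made in this step, and insert the circuit. All ports are now matched.

The circuit is acyclic, so a light loop through it would contain a light path between free ends. There is none, even after the reopening. By the invariant, no heavy loop avoids the exceptional nodes. A heavy loop through exceptional nodes would follow $\pi$ between them, and so would give a loop in the original solution.

The new network is therefore loop-free. It contains the root exactly once and has at most $n-|Z|+z<n$ nodes. A smallest solution thus has fewer than $N$ nodes. ∎
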